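\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\R{\mathbb{R}}
\def\bSigma{\boldsymbol{\Sigma}}

\title{\bf Short proofs of interpolation error bounds\\ for latent correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent correlations between variables of mixed types can be computed quickly by
interpolating the inverse of a bridge function. Yoon, M\"uller and Gaynanova stated two
error bounds for this method, one for truncated/continuous pairs and one for
binary/continuous pairs, and derived them through long calculations with normal integrals.
Here, we give a short proof of the truncated/continuous bound, in a stronger form. It rests
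on a one-dimensional integral for the bridge function and two elementary inequalities for
the Mills ratio. We also show that the binary/continuous bound is false as stated, and give
a short proof of a corrected version, which agrees with the original for moderate
proportions of zeros. Both new bounds have the optimal order of growth as the latent cutoff
increases.
\end{abstract}

\section{Introduction}

Latent Gaussian copula models describe continuous, binary and zero-inflated measurements
through a single Gaussian correlation matrix. A latent correlation $r$ is estimated by
solving $F(r,\Delta)=\tau$, where $\tau$ is Kendall's coefficient, $\Delta$ is a cutoff
determined by the proportion of zeros, and $F$ is called the bridge function.
\citet{Fan2017} find $F$ for binary data, and \citet{Yoon2020} find it for truncated data.
Both papers prove that its inverse is Lipschitz. \citet{Chung2022} bound second derivatives
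of the inverse for two truncated variables, with unspecified constants and with $|r|$
bounded away from one.

To avoid solving an equation for every pair of variables, \citet{Yoon2021} tabulate
$F^{-1}$ and interpolate, and \citet{Huang2021} refine the grid. The main theoretical
results of \citet{Yoon2021} are explicit error bounds in the binary/continuous (BC) case and
the truncated/continuous (TC) case, their Theorems~3 and~4. We refer throughout to the arXiv
version and to the supplement in its source file. The argument there is the only one we know
of. It uses seven supporting lemmas, and most of its length goes into expanding the TC
derivatives and estimating them term by term.

Here, we prove the TC bound at full strength without these expansions. We keep the general
plan of \citet{Yoon2021}, which is to bound second derivatives of $F^{-1}$. The saving comes
from writing $F$ as an integral of a single function $K$ that has two simple descriptions.
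As a mixture of normal distribution functions, $K$ has bounded derivatives in $\Delta$. As an
expression in the Mills ratio, it satisfies a differential inequality that controls the
derivative in $r$. The BC bound cannot be proved as stated, because it fails for unbalanced
binary variables. We give a counterexample and prove a corrected bound.

Section~\ref{sec:model} introduces the bridge functions and recalls the existing bounds.
Section~\ref{sec:error} states our results, and Section~\ref{sec:disc} discusses what remains
open. The Supplementary Material at the end of the paper contains complete proofs, which
cite no lemma of \citet{Yoon2021}.

\section{Latent correlations and bridge functions}\label{sec:model}

\subsection{Binary and truncated variables}

Take a standard bivariate normal pair with correlation $r$. One coordinate is observed up to
an increasing transformation. The other is either dichotomized (BC) or truncated (TC) at the
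latent level $\Delta$, so its proportion of zeros is $\Phi(\Delta)$. We write $\phi,\Phi$
for the standard normal density and distribution function, and $\phi_d,\Phi_d$ for their
$d$-variate versions. The population Kendall's $\tau$ is \citep{Fan2017,Yoon2020}
\begin{align*}
F_{\rm BC}(r,\Delta)&=4\Phi_2(\Delta,0;r/\sqrt2)-2\Phi(\Delta),\\
F_{\rm TC}(r,\Delta)&=4\Phi_3(-\Delta,0,0;\bSigma_3(r))-2\Phi_2(-\Delta,0;1/\sqrt2).
\end{align*}
Here $\bSigma_3(r)$ is the correlation matrix of $((U+Z)/\sqrt2,\,U,\,V)$, where $U,V,Z$ are
jointly normal and standard, $U$ and $V$ have correlation $r$, and $Z$ is independent of
$(U,V)$. We take these two formulas as definitions. Subscripts $r,\tau,\Delta,c$ denote
partial derivatives.

\subsection{Bridge functions as one-dimensional integrals}

The identity $\partial\Phi_2(a,b;\rho)/\partial\rho=\phi_2(a,b;\rho)$ for $|\rho|<1$
\citep{Plackett1954} gives
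\begin{equation}\label{eq:plackett}
4\Phi_2(a,0;\rho)-2\Phi(a)
=\frac2\pi\int_0^\rho\exp\left\{-\frac{a^2}{2(1-t^2)}\right\}\frac{dt}{\sqrt{1-t^2}},
\end{equation}
a form of the $T$-function of \citet{Owen1956}. Taking $a=\Delta$, $\rho=r/\sqrt2$ and
rescaling $t$, we get
\begin{equation}\label{eq:BC}
F_{\rm BC}(r,\Delta)=\int_0^r p(t)\,dt,\qquad
p(t)=\frac{\sqrt{2\lambda(t)}}{\pi}\,e^{-\lambda(t)\Delta^2/2},\qquad
\lambda(t)=\frac2{2-t^2}\in[1,2].
\end{equation}
For the TC case, let $B=\max(\sqrt2\Delta+Z,\,0)$. The event
$\{U+Z\le-\sqrt2\Delta,\ U\le0\}$ equals $\{U\le-B\}$. Conditioning on $Z$ therefore gives
$F_{\rm TC}=\E\{4\Phi_2(-B,0;r)-2\Phi(-B)\}$, and by \eqref{eq:plackett},
\begin{equation}\label{eq:TC}
F_{\rm TC}(r,\Delta)=\frac2\pi\int_0^r K\bigl(\sqrt{1-t^2},\Delta\bigr)\frac{dt}{\sqrt{1-t^2}},
\qquad K(c,\Delta)=\E\exp\left(-\frac{B^2}{2c^2}\right).
\end{equation}

In both cases $F$ is odd in $r$ and continuous on $[-1,1]\times\R$, and it is smooth with
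$F_r>0$ for $|r|<1$. Its inverse in $r$, which we denote by
$G(\tau,\Delta)=F^{-1}(\tau,\Delta)$, is thus odd in $\tau$, continuous for
$|\tau|\le F(1,\Delta)$, and smooth for $|\tau|<F(1,\Delta)$. Differentiating
$F(G(\tau,\Delta),\Delta)=\tau$ gives $G_\tau=1/F_r$, $G_\Delta=-F_\Delta/F_r$ and
\begin{equation}\label{eq:implicit}
G_{\tau\tau}=-\frac{F_{rr}}{F_r^3},\qquad
G_{\Delta\Delta}=F_\Delta^2\,G_{\tau\tau}
+\frac1{F_r}\left(2F_\Delta\frac{F_{r\Delta}}{F_r}-F_{\Delta\Delta}\right).
\end{equation}

\subsection{Existing error bounds}

\begin{definition}[Cell and interpolant]
A cell is a rectangle $[\tau_0,\tau_1]\times[\Delta_0,\Delta_1]$, with side lengths in
$(0,h]$, at whose corners $G$ is defined. For a point of the cell, write
$\tau=\alpha_0\tau_0+\alpha_1\tau_1$ and $\Delta=\beta_0\Delta_0+\beta_1\Delta_1$ as convex
combinations. The exact and the interpolated correlations are
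\[
r=G(\tau,\Delta),\qquad
\widetilde r=\sum_{i,j\in\{0,1\}}\alpha_i\beta_j\,G(\tau_i,\Delta_j).
\]
\end{definition}

By \eqref{eq:BC} and \eqref{eq:TC}, $F(1,\Delta)$ is strictly decreasing in $|\Delta|$ (BC)
or in $\Delta$ (TC). Hence $G$ is defined and continuous on the whole cell, and smooth
except possibly at the corners.

Let $q(\Delta)=\Phi(-\sqrt2\Delta)$. Theorems~3 and~4 of \citet{Yoon2021} assert that
\begin{align}
|r-\widetilde r|&\le 2h^2|r|(2M^2+1)\,e^{M^2}
 &&\text{(BC, $|\Delta|\le M$)},\label{eq:oldBC}\\
|r-\widetilde r|&\le\frac{4h^2}{q(M)^2}\max\left\{\frac{|r|}{q(M)},\sqrt{1-r^2}\right\}
 &&\text{(TC, $\Delta\le M$, $M>0$)}.\label{eq:oldTC}
\end{align}
Three steps in their derivation need repair. First, the factor $\exp\{\Delta^2/(2-r^2)\}$ in
the BC formula for $G_{\tau\tau}$ should be squared. Second, $G_{\Delta\Delta}$ is computed
by differentiating $F_\Delta/F_r$ with $r$ fixed rather than with $\tau$ fixed, which loses
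terms of \eqref{eq:implicit}. Third, the derivative bounds are evaluated at the interpolation
point, whereas the interpolation inequality requires their supremum over the cell.

\section{Error of bilinear interpolation}\label{sec:error}

\subsection{Interpolation in two steps}

Linear interpolation of a function $f$ on an interval of length at most $h$ has error at most
$h^2\sup|f''|/8$. As is usual for multilinear interpolation \citep[see][]{Weiser1988}, we
apply this to one coordinate at a time. With
$\bar r=\alpha_0G(\tau_0,\Delta)+\alpha_1G(\tau_1,\Delta)$,
\begin{equation}\label{eq:twostep}
|r-\bar r|\le\frac{h^2}8\sup_{\tau_0<\tau'<\tau_1}|G_{\tau\tau}(\tau',\Delta)|,\qquad
|\bar r-\widetilde r|\le\frac{h^2}8\sum_{i}\alpha_i
\sup_{\Delta_0<\Delta'<\Delta_1}|G_{\Delta\Delta}(\tau_i,\Delta')|.
\end{equation}

\subsection{Error bounds}

\begin{theorem}\label{thm:TC}
In the TC case, at every point $(\tau,\Delta)$ of every cell,
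\begin{equation}\label{eq:newTC}
|r-\widetilde r|\le\frac{3h^2}{q(\Delta)^2}.
\end{equation}
In particular, \eqref{eq:oldTC} holds whenever $M>0$ and $\Delta\le M$.
\end{theorem}

Theorem~\ref{thm:TC} needs $\Delta\le M$ only at the interpolation point, and it lowers the
worst power of $1/q$ from three to two. For $\Delta=M=1.64$ and $|r|$ near one, the bound
\eqref{eq:newTC} is about 130 times smaller than \eqref{eq:oldTC}.

\begin{theorem}\label{thm:BC}
In the BC case, consider a cell with $|\Delta_0|,|\Delta_1|\le M$ and $\tau_0\tau_1\ge0$. At
every point of the cell,
\begin{equation}\label{eq:newBC}
|r-\widetilde r|\le 2h^2|r|(2M^2+1)\max\left(e^{M^2},\ \tfrac12e^{2M^2}\right).
\end{equation}
\end{theorem}

For $M^2\le\log2$, which covers zero proportions from $0.21$ to $0.79$, the bound
\eqref{eq:newBC} is exactly \eqref{eq:oldBC}. The condition $\tau_0\tau_1\ge0$ holds in every
cell if $\tau=0$ is a grid line, as it is in the grid of \citet{Yoon2021}.

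\begin{remark}
Both conditions on the cell are needed. Since $G(\tau,0)=\sqrt2\sin(\pi\tau/2)$, a cell with
$\Delta_0=0$ and $0<-\tau_0<\tau_1$ has $\widetilde r\ne0=r$ at the origin. If
$|\Delta|\le M$ were required only at the interpolation point, we could take $M=\Delta=0$,
$\Delta_1=-\Delta_0=h/2$, $\tau_0=0$ and $\tau=\tau_1\downarrow0$. Then
$\widetilde r/r\to e^{h^2/8}$ by \eqref{eq:BC}, which exceeds $1+2h^2$ for large $h$.
\end{remark}

\subsection{Sharpness}

\begin{theorem}\label{thm:sharp}
Let $M>0$, $0<r<1$ and $\tau=F(r,M)$. Interpolate at the point $(\tau,M)$ of the cell
$[\tau-h/2,\tau+h/2]\times[M-h,M]$. Then
\[
\lim_{r\uparrow1}\lim_{h\downarrow0}\frac{|r-\widetilde r|}{h^2}
=\frac{\pi^2}{32}\times
\begin{cases}
q(M)^{-2}&\text{in the TC case},\\
|2M^2-1|\,e^{2M^2}&\text{in the BC case}.
\end{cases}
\]
Consequently, \eqref{eq:oldBC} is false for every $M\ge1.6$, even on arbitrarily small cells
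that satisfy the conditions of Theorem~\ref{thm:BC}.
\end{theorem}

Theorem~\ref{thm:sharp} shows that, as the cutoff grows, the worst-case sizes of
\eqref{eq:newTC} and \eqref{eq:newBC} are correct up to constant factors. The value $M=1.6$
corresponds to about $94.5\%$ zeros.

\section{Discussion}\label{sec:disc}

We have proved the TC bound of \citet{Yoon2021} in a stronger form and corrected their BC
bound. The correction supports their practical advice, which is to invert $F$ numerically
when $\tau$ is near the end of its range: this is where the counterexample lies. We have not
optimized the constants, and we do not decide whether \eqref{eq:oldBC} holds on the cells of
Theorem~\ref{thm:BC} for $\sqrt{\log2}<M<1.6$. Like the original theorems, our results do not
cover pairs in which neither variable is continuous.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
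\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs of Theorems~\ref{thm:TC}--\ref{thm:sharp}}

\begin{proof}[Proof of Theorem~\ref{thm:TC}]
Since $q$ is decreasing, \eqref{eq:twostep} and Lemma~\ref{lem:TC} give
$|r-\widetilde r|\le3h^2/\{4q(\Delta_1)^2\}$. This proves \eqref{eq:newTC} if
$q(\Delta_1)\ge q(\Delta)/2$. Otherwise $h/\sqrt\pi>q(\Delta)/2$, because
$|q'|\le1/\sqrt\pi$, and then
\[
3h^2/q(\Delta)^2>3\pi/4>2\ge|r-\widetilde r|.
\]
To deduce \eqref{eq:oldTC}, note that $q(\Delta)\ge q(M)$ and $q(M)<1/2$. The maximum in
\eqref{eq:oldTC} is therefore at least $\max(2|r|,\sqrt{1-r^2})\ge2/\sqrt5>3/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BC}]
By oddness we may assume $\tau_0\ge0$. Let $A$ and $L$ be as in Lemma~\ref{lem:BC}. That
lemma and \eqref{eq:twostep}, with $\sum_i\alpha_i\tau_i=\tau\le r/2$, give
\[
|\bar r-\widetilde r|\le\tfrac3{20}AL^2h^2r.
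\]
To keep the factor $r$ in the other step, we interpolate $F$ instead of $G$. Fix $\Delta$,
and put $r_i=G(\tau_i,\Delta)\ge0$ and $\delta=r_1-r_0\le Lh$. The chord of $F$ over
$[r_0,r_1]$ has slope $(\tau_1-\tau_0)/\delta$ and takes the value $\tau=F(r,\Delta)$ at
$\bar r$. The integral remainder for linear interpolation thus reads
\[
\frac{\tau_1-\tau_0}{\delta}(r-\bar r)=\int_{r_0}^{r_1}\Gamma(r,t)\,p'(t)\,dt,\qquad
\Gamma(r,t)=\frac{\{\min(r,t)-r_0\}\{r_1-\max(r,t)\}}{\delta}.
\]
We have $t\,\Gamma(r,t)\le r\,\Gamma(t,t)\le r\delta/4$. The first inequality is clear for
$t\le r$, and for $t\ge r$ it follows from $t(r-r_0)\le r(t-r_0)$. Since
$|p'(t)|\le At\,p(t)$ and $\int_{r_0}^{r_1}p=\tau_1-\tau_0$, we obtain
\[
|r-\bar r|\le\tfrac14A\delta^2r\le\tfrac14AL^2h^2r.
\]
The two errors add up to at most $\frac25AL^2h^2r$. This gives \eqref{eq:newBC} because
$\pi^2/5<2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
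Here $\widetilde r$ is the average of $G(\tau\pm h/2,M)$, so the inner limit is
$|G_{\tau\tau}(\tau,M)|/8$. In the TC case, $r\uparrow1$ forces $u\to0$ in \eqref{eq:K} and
\eqref{eq:Kc}. Then $K\to q(M)$ and $cK_c\to0$, and \eqref{eq:GttTC} gives the outer limit.
In the BC case, it follows from \eqref{eq:GttBC} and $\lambda(1)=2$. Dividing the BC limit by
$2(2M^2+1)e^{M^2}$, we see that \eqref{eq:oldBC} would imply
\[
\frac{\pi^2}{64}\cdot\frac{2M^2-1}{2M^2+1}\cdot e^{M^2}\le1.
\]
For $M\ge1.6$, the left side exceeds $0.15\cdot\frac23\cdot12=1.2$.
\end{proof}

\section{Supporting lemmas}

\begin{lemma}\label{lem:TC}
In the TC case, for $|r|<1$, both $|G_{\tau\tau}|$ and $|G_{\Delta\Delta}|$ are at most
$3/q(\Delta)^2$.
\end{lemma}

\begin{proof}
Write $s=\sqrt2\Delta$, $q=\Phi(-s)$, $c=\sqrt{1-r^2}$ and $K=K(c,\Delta)$. By
\eqref{eq:TC}, $F_r=2K/(\pi c)$.

\emph{The derivative in $\tau$.} The reflected Mills ratio
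\[
m(x)=\frac{\Phi(x)}{\phi(x)}=\int_0^\infty e^{xv-v^2/2}\,dv
\]
satisfies $m,m',m''>0$ and $m'=1+xm$. Also $x\le m(x)$ for all $x$, since $m>0$ everywhere
and $m'\ge1$ on $[0,\infty)$. From $m'(-s)>0$ and $m''=m+xm'$ we get
\begin{equation}\label{eq:mills}
sq\le\phi(s),\qquad m''\le m(1+m').
\end{equation}
The first of these is the classical normal tail bound.

The variable $B$ has mass $q$ at zero and density $\phi(w-s)$ for $w>0$. Put
$u=c/\sqrt{1+c^2}$ and $x=su$, so that $u^{-2}=1+c^{-2}$. Then
\begin{equation}\label{eq:K}
K=q+\phi(s)\int_0^\infty e^{sw-w^2/(2u^2)}\,dw=q+u\,\phi(s)\,m(x).
\end{equation}
Thus $K\ge q$. (An equivalent formula for $F_r$, and this lower bound, also appear in
\citealp{Yoon2021}.) By \eqref{eq:mills} there is a second lower bound,
$K\ge q\{1+xm(x)\}=q\,m'(x)$. The $u$-derivative of $u\,m(su)$ is $m''(x)$, and
$c\,du/dc=u/(1+c^2)$. Using \eqref{eq:mills} again,
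\begin{equation}\label{eq:Kc}
0\le cK_c=\frac{u\,\phi(s)\,m''(x)}{1+c^2}\le K\{1+m'(x)\}\le K\left(1+\frac Kq\right).
\end{equation}
Since $K/q\ge1$, it follows that $|cK_c/K-1|\le K/q$. Differentiating $G_\tau=\pi c/(2K)$,
with $dc/dr=-r/c$, now gives
\begin{equation}\label{eq:GttTC}
G_{\tau\tau}=\frac{\pi^2r}{4K^2}\left(\frac{cK_c}K-1\right),\qquad
|G_{\tau\tau}|\le\frac{\pi^2}{4Kq}\le\frac{\pi^2}{4q^2}<\frac3{q^2}.
\end{equation}

\emph{The derivative in $\Delta$.} Let $R$ be independent of $Z$, with
$\Pr(R>y)=e^{-y^2/2}$ for $y\ge0$. The definition of $K$ says that
\[
K=\Pr(cR>B)=\E\,\Phi(cR-\sqrt2\Delta).
\]
Hence $|K_\Delta|\le\sqrt2\,\phi(0)=1/\sqrt\pi$ and $|K_{\Delta\Delta}|\le2\phi(1)<1/2$. The
same bounds hold for $|F_\Delta|$ and $|F_{\Delta\Delta}|$, because the weight in
\eqref{eq:TC} has total mass $(2/\pi)|\arcsin r|\le1$. We insert these bounds into
\eqref{eq:implicit}, together with $1/F_r\le\pi/(2q)$ and $F_{r\Delta}/F_r=K_\Delta/K$:
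\[
|G_{\Delta\Delta}|\le\frac1\pi\cdot\frac{\pi^2}{4q^2}
+\frac\pi{2q}\left(\frac2{\pi q}+\frac12\right)
\le\frac{1+\pi/2}{q^2}<\frac3{q^2}.\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:TC} remains true if nodes with $|\tau|>F(1,\Delta)$ are allowed and given
the value $\operatorname{sign}(\tau)$. Indeed, $G_\tau=\pi c/(2K)$ and
$G_\Delta=-F_\Delta G_\tau$ tend to zero as $|r|\to1$. On each horizontal or vertical line,
the extended function is therefore $C^1$ and piecewise $C^2$, with the bounds of
Lemma~\ref{lem:TC}. This suffices for \eqref{eq:twostep}.
\end{remark}

\begin{lemma}\label{lem:BC}
In the BC case, let $|\Delta|\le M$, $0\le r\le1$ and $\tau=F(r,\Delta)$. Define $A=2M^2+1$
and $L>0$ by $L^2=\frac{\pi^2}2\max(e^{M^2},\frac12e^{2M^2})$. Then
\[
\frac1{p(r)}\le L,\qquad |p'(r)|\le Ar\,p(r),\qquad \tau\le\frac r2\,e^{-\Delta^2/2},
\]
and for $r<1$ we have $|G_{\Delta\Delta}|\le\frac{12}5AL^2\tau$.
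\end{lemma}

\begin{proof}
Write $\lambda=\lambda(r)$. The expression $p^{-2}=\pi^2e^{\lambda\Delta^2}/(2\lambda)$ is
log-convex in $\lambda\in[1,2]$, so it is largest at an endpoint. This is the first bound.
Since $\lambda'=r\lambda^2$,
\begin{equation}\label{eq:GttBC}
\frac{p'}p=\frac{r\lambda}2(1-\lambda\Delta^2),\qquad
G_{\tau\tau}=-\frac{p'}{p^3}=\frac{\pi^2}4\,r(\lambda\Delta^2-1)\,e^{\lambda\Delta^2}.
\end{equation}
This gives the second bound, and hence $|G_{\tau\tau}|\le AL^2$. The third bound follows from
$\lambda(t)\ge1$ in \eqref{eq:BC} and from $F(r,0)=(2/\pi)\arcsin(r/\sqrt2)\le r/2$, which
holds by convexity.

Differentiating \eqref{eq:BC} gives $F_\Delta=-\Delta\int_0^r\lambda(t)p(t)\,dt$ and
$F_{r\Delta}/F_r=-\lambda\Delta$. Therefore
$F_\Delta^2\le4\Delta^2\tau^2\le2\tau\Delta^2e^{-\Delta^2/2}\le4\tau/e$, and
\[
2F_\Delta\frac{F_{r\Delta}}{F_r}-F_{\Delta\Delta}
=\int_0^r\bigl[\lambda(t)\{2\lambda-\lambda(t)\}\Delta^2+\lambda(t)\bigr]\,p(t)\,dt.
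\]
This integral lies in $[0,2A\tau]$, because
$0\le\lambda(t)\{2\lambda-\lambda(t)\}\le\lambda^2\le4$. By \eqref{eq:implicit} and
$L\ge\pi/\sqrt2$,
\[
|G_{\Delta\Delta}|\le\left(\frac4e+\frac2L\right)AL^2\tau\le\frac{12}5AL^2\tau.\qedhere
\]
\end{proof}

\begin{thebibliography}{8}

\bibitem[Chung et~al.(2022)]{Chung2022}
Chung, H.~C., Ni, Y., and Gaynanova, I. (2022).
Sparse semiparametric discriminant analysis for high-dimensional zero-inflated data.
arXiv:2208.03734.

\bibitem[Fan et~al.(2017)]{Fan2017}
Fan, J., Liu, H., Ning, Y., and Zou, H. (2017).
High dimensional semiparametric latent graphical model for mixed data.
\emph{Journal of the Royal Statistical Society, Ser.~B}, 79, 405--421.

\bibitem[Huang et~al.(2021)]{Huang2021}
Huang, M., M\"uller, C.~L., and Gaynanova, I. (2021).
latentcor: An R package for estimating latent correlations from mixed data types.
arXiv:2108.09180.

\bibitem[Owen(1956)]{Owen1956}
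Owen, D.~B. (1956).
Tables for computing bivariate normal probabilities.
\emph{Annals of Mathematical Statistics}, 27, 1075--1090.

\bibitem[Plackett(1954)]{Plackett1954}
Plackett, R.~L. (1954).
A reduction formula for normal multivariate integrals.
\emph{Biometrika}, 41, 351--360.

\bibitem[Weiser and Zarantonello(1988)]{Weiser1988}
Weiser, A. and Zarantonello, S.~E. (1988).
A note on piecewise linear and multilinear table interpolation in many dimensions.
\emph{Mathematics of Computation}, 50, 189--196.

\bibitem[Yoon et~al.(2020)]{Yoon2020}
Yoon, G., Carroll, R.~J., and Gaynanova, I. (2020).
Sparse semiparametric canonical correlation analysis for data of mixed types.
\emph{Biometrika}, 107, 609--625.

\bibitem[Yoon et~al.(2021)]{Yoon2021}
Yoon, G., M\"uller, C.~L., and Gaynanova, I. (2021).
Fast computation of latent correlations.
\emph{Journal of Computational and Graphical Statistics},
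doi:10.1080/10618600.2021.1882468. arXiv:2006.13875.

\end{thebibliography}
\end{document}
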